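# Optimal Pricing for Repeated Contextual Auctions against an Imperfectly Strategic Buyer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study revenue maximization in repeated contextual posted-price auctions with one forward-looking buyer, whose valuation is linear in a $d$-dimensional context. The best published guarantee for arbitrary contexts is strategic regret $O(\log^2T)$, and it assumes that the buyer plans perfectly. We allow his plans to miss any fraction up to $\lambda\in[0,1]$ of the optimal future surplus, and we determine the minimax expected regret for every $\lambda$. For a fixed discount rate and fixed $d\ge2$, it is
$$\Theta\Big(\log\log T+\frac{\log T}{\log(2/\lambda)}\Big).$$
In particular, regret $O(\log T)$ is possible at $\lambda=1$, where the buyer only has to avoid obviously bad decisions. Our algorithm is randomized, but it keeps the bound $O(\log^2T)$ on every run, with a better dependence on $d$. Randomization is necessary: for $\lambda=1$ and $d\ge3$, every deterministic algorithm has regret $\Omega(\log^2T)$.

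## 1. Introduction

Ad exchanges earn much of their revenue through reserve prices. When one advertiser is the only serious bidder for an impression, the reserve acts as a posted price. The same advertiser returns many times, so he can profit from decisions that distort what the exchange learns about him (Amin et al., 2013; Mohri & Muñoz Medina, 2014).

We consider the contextual form of this interaction. Each good has a public feature vector, and the buyer's valuation is a fixed private linear function of it. The seller commits to a learning algorithm, and the buyer discounts his surplus at rate $\gamma$. The seller's regret is the total value of the $T$ goods minus her revenue.

For random contexts, Amin et al. (2014) obtained sublinear regret, and Golrezaei et al. (2019) obtained $O(\log^2T)$ under regularity assumptions. Zhiyanov & Drutsa (2020, Theorem 1) proved the bound $O(\log^2T)$, with a factor $d^3$, for every context sequence and every belief of the buyer.

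These results assume that the buyer solves a $T$-round dynamic program exactly. With contexts, this is a strong assumption. The seller may be measuring one feature to precision $1/T$ while the buyer hopes for a constant surplus from another feature. A small relative error in his estimate of that surplus then outweighs the incentive that the measurement relies on.

In this study, we weaken the assumption and lower the regret. We call a buyer *$\lambda$-rational* if he may underestimate the future surplus that follows a decision by a fraction up to $\lambda$ (Definition 1). The buyer of earlier works has $\lambda=0$. At $\lambda=1$, all that remains is that he does not give up more today than he could hope to gain later. For fixed $\gamma$ and $d$, our results are as follows.

| Buyer | Seller | Minimax regret |
|---|---|---|
| any $\lambda\in[0,1]$ | randomized, $d\ge2$ | $\Theta\big(\log\log T+\log T/\log(2/\lambda)\big)$ |
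| $\lambda=1$ | randomized, $d\ge2$ | $\Theta(\log T)$ |
| $\lambda=1$ | deterministic, $d\ge3$ | $\Theta(\log^2T)$ |

The first line (Theorems 1 and 2) is *our main contribution*. It improves the known rate at every level of rationality. It also shows that doubly logarithmic regret is possible exactly when $\lambda\le T^{-\Omega(1/\log\log T)}$. The last line (Theorem 3) is tight in the dimension and in the buyer's patience as well.

Our algorithm makes two changes to the penalization technique. After a learning round, it withholds only those goods whose surplus could spoil that round's measurement. It also starts learning rounds at random, with probability tied to the current uncertainty. Precise measurements need long penalizations, but they are then so rare that no fixed context sequence can exploit them (Lemmas 4 and 5).

## 2. Setup of Repeated Contextual Auctions

A seller offers $T\ge16$ goods to one buyer, one good per round. The good of round $t$ has a context $x_t\in\mathbb X:=\{x\in\mathbb R^d:\|x\|_1\le1\}$. The buyer has a private parameter $\theta^*\in[0,1]^d$ and values this good at $v_t:=\langle x_t,\theta^*\rangle\le1$. We assume $v_t\ge0$ for the goods actually offered. Zhiyanov & Drutsa (2020) use unit Euclidean contexts. Dividing them by $\sqrt d$ gives an instance of our setup, so our upper bounds hold in their units after multiplication by $\sqrt d$.

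In round $t$, both parties see $x_t$. The seller posts a price $p_t\ge0$, possibly with an announcement. The buyer accepts ($a_t=1$) or rejects ($a_t=0$). A *pricing algorithm* computes the price and the announcement from the public history, $x_t$, and a fresh random number. Hidden memory would add nothing, since one can pass to conditional laws given the public history. The buyer knows the algorithm but not its future random numbers. The regret is
$$\mathtt{Reg}:=\sum_{t=1}^T(v_t-a_tp_t).$$

Let $\gamma\in(0,1)$ be the buyer's discount rate, and put
$$\tau:=\frac1{1-\gamma},\qquad M:=32\,d\tau .$$
Note that $\gamma\le e^{-1/\tau}$.

A *belief* in round $t$ is a distribution $D_t$ of the future contexts. Given a belief, let $V_t(a)$ be the supremum, over the buyer's plans for the later rounds, of
$$\mathbb E\Big[\sum_{s>t}\gamma^{s-t}a_s(v_s-p_s)\Big]$$
after the decision $a_t=a$. He can reject everything, so $V_t(a)\ge0$.

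**Definition 1.** The buyer is *$\lambda$-rational* if in every round there is a belief $D_t$ for which
$$(1-2a_t)(v_t-p_t)\le V_t(a_t)-(1-\lambda)V_t(1-a_t).\tag{1}$$

The left side of (1) is the immediate loss from choosing $a_t$ instead of the other decision. Three cases explain the definition.

- The strategic buyer of Zhiyanov & Drutsa (2020), with any prior, is $0$-rational.
- Suppose the buyer evaluates each decision by a plan that earns at least a fraction $1-\lambda$ of the optimal future surplus, and takes the decision that looks better. Then he is $\lambda$-rational.
- For $\lambda=1$, a decision is excluded only if no belief makes up for its immediate loss. This is in the spirit of obvious dominance (Li, 2017).

A decision is *truthful* if its immediate loss is at most zero. Truthful decisions satisfy (1) for every $\lambda$: take the belief that all future contexts are $0$.

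The *minimax regret* is the infimum over algorithms of $\sup\mathbb E[\mathtt{Reg}]$. The supremum is over $\theta^*$, fixed context sequences $x_{1:T}$, and $\lambda$-rational buyers. Beliefs need not be correct or consistent over time. The seller knows $T$, $\gamma$ and $\lambda$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless we say that parameters are fixed. For $\lambda=0$, terms such as $\log T/\log(1/\lambda)$ are zero.

## 3. Related Work and Background

**Related work.** One line of research concerns truthful buyers. Kleinberg & Leighton (2003) found the rate $\Theta(\log\log T)$ without contexts. For linear valuations, Cohen et al. (2016) and Paes Leme & Schneider (2018) were followed by Liu et al. (2021), who obtained $O(d\log\log T+d\log d)$. Cosson et al. (2026) settled the related problem with symmetric loss. Krishnamurthy et al. (2021) and Castiglioni & Stradi (2026) allow a limited number of corrupted answers. Our buyer may answer untruthfully in any number of rounds, by an amount that depends on the seller's own algorithm.

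A second line concerns discounting buyers who optimize exactly. Without contexts, Drutsa (2017) obtained $O(\log\log T)$ for fixed $\gamma$, and Haghtalab et al. (2022) obtained $O(\log T+\tau\log\tau)$. Zuo (2026) obtained $O(\tau)$ with menus in place of posted prices. Drutsa (2020) treated Lipschitz contextual valuations.

The closest work is Zhiyanov & Drutsa (2020). For $\gamma\ge1/2$, their bound is $O(\tau d^3\log(dT)\log(\tau dT))$. Here we read the factor $\log_2\gamma$ in their Eq. (9) as $1/\log_2(1/\gamma)$, which is what their proof gives. In the same units, our algorithm has regret $O(\tau d^{3/2}\log^2(\tau dT))$ on every run, and its expected regret is at most logarithmic in $T$. Both bounds hold for a larger class of buyers.

**Background on pricing algorithms.** We use the following known ideas.

- Penalization rounds come from Mohri & Muñoz Medina (2014) and Drutsa (2017). Zhiyanov & Drutsa (2020) apply them after both decisions, and they also use the threat of a permanently prohibitive price.
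- Delaying the use of an answer limits the gain from lying. Haghtalab et al. (2022) develop this principle in general.
- Random exploration against strategic buyers appears in Amin et al. (2014) and Golrezaei et al. (2019).
- Cutting an inflated knowledge set at a low quantile, on doubly exponential scales, is the method of Liu et al. (2021). Lemmas 1 and 3 adapt their argument.

Our additions are the selective penalization of Section 5, the analysis of its cost in Section 6.2, and the constructions in Section 7.

## 4. Auxiliary definitions and statements

The seller maintains a compact convex *knowledge set* $S\subseteq[0,1]^d$. Define
$$\mathrm{width}(S,x):=\max_{\theta\in S}\langle x,\theta\rangle-\min_{\theta\in S}\langle x,\theta\rangle,\qquad w(S,x):=\max\{\mathrm{width}(S,x),1/T\}.$$
For $x\in\mathbb X$ we have $w(S,x)\le1$. Write $S^z:=S+[-z,z]^d$ for the inflated set.

**Lemma 1.** *Let $\mathrm{width}(S,x)=w>0$, $\beta\in(0,1/2]$, $\eta=\beta w/(4d)$ and $0<z\le\eta$. Let $y$ be the $\beta$-quantile of $\langle x,\theta\rangle$ for $\theta$ uniform on $S^z$. Put*
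$$S_+:=\{\theta\in S:\langle x,\theta\rangle\ge y-\eta\},\qquad S_-:=\{\theta\in S:\langle x,\theta\rangle\le y+\eta\}.$$
*Then*
$$\mathrm{Vol}(S_+^z)\le(1-\beta/2)\,\mathrm{Vol}(S^z),\qquad \mathrm{Vol}(S_-^z)\le(3\beta/2)\,\mathrm{Vol}(S^z).$$
*Moreover, $\langle x,\theta\rangle-y\le2w$ for all $\theta\in S$.*

*Proof.* Take a section of $S^z$ orthogonal to $x$. By convexity, $S^z$ contains the two cones joining this section to points that minimize and maximize $\langle x,\cdot\rangle$. The formula for the volume of a cone shows that the density of $\langle x,\theta\rangle$ is at most $d/\mathrm{width}(S^z,x)\le d/w$. Hence an interval of length $2\eta$ has probability at most $\beta/2$.

Since $\|x\|_1\le1$ and $z\le\eta$, the set $S_+^z$ lies in the part of $S^z$ where $\langle x,\theta\rangle\ge y-2\eta$. Likewise, $S_-^z$ lies in the part where $\langle x,\theta\rangle\le y+2\eta$. This gives both volume bounds. The last claim follows from $y\ge\min_{\theta\in S}\langle x,\theta\rangle-z$. ∎

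## 5. Localization of the buyer valuation

An imperfect planner may reject a slightly profitable offer even if the seller ignores his answer. So even the rounds in which the seller does not learn need protection.

**Definition 2.** The *safe offer* for $(S,x)$ is the price $\max\{0,\min_{\theta\in S}\langle x,\theta\rangle-1/T\}$. If this price is positive and is rejected, the seller *closes the market*: all later prices equal $1$.

**Proposition 1.** *If $\theta^*\in S$, a $\lambda$-rational buyer does not close the market at a safe offer, and the regret of the round is at most $2w(S,x_t)$.*

*Proof.* Suppose the price is positive. Then $v_t-p_t>0$ and $V_t(0)=0$, so rejection violates (1). Thus the revenue equals $p_t$, and this also holds when $p_t=0$. Finally, $v_t-p_t\le\mathrm{width}(S,x_t)+1/T$. ∎

**Definition 3.** Let $w=w(S,x_t)>1/T$ and $\beta\in(0,1/2]$. In a *$\beta$-test*, the seller posts a price and announces a *quarantine* for the next
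$$r:=\Big\lfloor\tau\ln\frac{M}{\beta w}\Big\rfloor$$
rounds. In round $t+u$, $1\le u\le r$, she *withholds* the good by posting the price $1$ if
$$\lambda\,w(S,x_{t+u})>\frac{\beta w}{M}\,e^{u/(2\tau)}.\tag{2}$$
Otherwise she makes the safe offer for $(S,x_{t+u})$. The set $S$ stays unchanged until the quarantine ends.

**Proposition 2.** *Let $\theta^*\in S$, let round $t$ be a $\beta$-test, and put $\eta:=\beta w/(4d)$. If a $\lambda$-rational buyer accepts, then $v_t\ge p_t-\eta$. If he rejects, then $v_t\le p_t+\eta$. This holds whatever the seller does after the quarantine.*

*Proof.* Fix a belief for which (1) holds. Let $A$ be the supremum of the expected discounted surplus from the quarantine rounds alone. The rules of the quarantine do not involve $a_t$, so $A$ is the same for both decisions.

Every later round yields surplus at most $1$, and
$$\sum_{u>r}\gamma^u\le\tau e^{-(r+1)/\tau}\le\frac{\tau\beta w}{M}=\frac\eta8 .$$
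Hence $A\le V_t(a)\le A+\eta/8$ for $a=0,1$.

A price of $1$ yields no positive surplus. A safe offer in round $t+u$ yields at most $2w(S,x_{t+u})$, and it is made only when (2) fails. Therefore
$$\lambda A\le\sum_{u\ge1}e^{-u/\tau}\cdot\frac{2\beta w}{M}e^{u/(2\tau)}\le\frac{4\tau\beta w}{M}=\frac\eta2 .$$
So the right side of (1) is at most $\lambda A+\eta/8\le\eta$. ∎

## 6. Algorithm

Let $\varepsilon_0:=1$ and $\varepsilon_i:=M^{-4\cdot2^i}$ for $i\ge1$. A width $w$ has *level* $i$ if $\varepsilon_{i+1}<w\le\varepsilon_i$. Level $i$ uses the inflation radius $z_i:=\varepsilon_{i+1}^3$. It is *fast* if $i\ge1$ and $\lambda\le M^{-8}$, and *slow* otherwise. Its quantile and its testing rate are
$$(\beta_i,\rho_i):=\begin{cases}\big(\max\{\lambda,\varepsilon_i\}^{1/8},\ \beta_i^{-2}\big)&\text{if level $i$ is fast},\\[2pt] \big(1/2,\ 1/(8\tau)\big)&\text{if level $i$ is slow}.\end{cases}$$
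For a width $w$ of a fast level $i$,
$$w\le\beta_i^8,\qquad\lambda\le\beta_i^8,\qquad\beta_i\le1/M.\tag{3}$$
It follows that $\rho_iw\le1/(8\tau)$ at every level.

A round is *free* if it is not in a quarantine. The seller gives each round a *charge*, which is her own upper estimate of its regret. The charge is $1$ if the good is withheld or the round is a failed test, as defined in Algorithm 1. Otherwise it is $2w(S,x_t)$. Put $H:=d\tau\ln^2(MT)$.

> **Algorithm 1**
>
> Start with $S:=[0,1]^d$ in *random mode*. In each free round $t$:
>
> 1. If the earlier charges sum to more than $H$, switch permanently to *fallback mode*.
> 2. Let $w:=w(S,x_t)$, and let $i$ be its level.
> 3. In random mode, set $\beta:=\beta_i$ and $\pi_t:=\rho_iw$. In fallback mode, set $\beta:=1/2$ and $\pi_t:=1$. If $w=1/T$, set $\pi_t:=0$ instead.
> 4. With probability $1-\pi_t$, make the safe offer.
> 5. Otherwise, compute $y,S_+,S_-$ as in Lemma 1 with $z=z_i$, and run a $\beta$-test at the price $\max\{y,0\}$. The test *fails* if $y\ge0$ and the buyer rejects. After the quarantine, set $S:=S_-$ if the test failed and $S:=S_+$ if it did not.

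Lemma 1 applies in step 5. Indeed, each of $\beta$, $w$ and $1/(4d)$ is at least $\varepsilon_{i+1}$, so $z_i\le\eta$.

### 6.1. Properties of the Algorithm

**Lemma 2.** *Against a $\lambda$-rational buyer, $\theta^*\in S$ at all times, the market never closes, and the regret of each round is at most its charge.*

*Proof.* We use induction over the rounds. Safe offers are covered by Proposition 1, and no round has regret above $1$. In a test with $y\ge0$, Proposition 2 shows that the update keeps $\theta^*$. If $y<0$, then $\theta^*\in S_+$ because $v_t\ge0$. In both cases, a test that does not fail has regret at most $v_t-y\le2w$, by Lemma 1. ∎

Put $G_i:=d\ln(1/z_i)=24\cdot2^i\,d\ln M$.

**Lemma 3.** *For a given $\beta$, there are at most $2G_i/\beta$ $\beta$-tests of level $i$. At most $G_i/\ln(2/(3\beta))$ of them fail.*

*Proof.* The volume of $S^{z_i}$ never increases. It starts at $(1+2z_i)^d$ and stays at least $(2z_i)^d$, because $\theta^*\in S$. So its logarithm falls by at most $G_i$ in total. By Lemma 1, a failed test multiplies the volume by at most $3\beta/2\le1-\beta/2$. Any other test multiplies it by at most $1-\beta/2$. ∎

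A level $i\ge1$ can have tests only if $\varepsilon_i>1/T$, that is, $4\cdot2^i\ln M<\ln T$. Let $\mathcal I$ be the set of these levels. Then
$$|\mathcal I|\le\log_2\ln T,\qquad\sum_{i\in\mathcal I}G_i\le12\,d\ln T,\qquad G_0=24\,d\ln M.\tag{4}$$

### 6.2. The cost of localization in the algorithm

We analyze an *auxiliary run*. It coincides with the real run until the switch to fallback mode. From then on, the seller stays in random mode and the buyer is truthful. Truthful decisions satisfy the conclusions of Propositions 1 and 2, so Lemmas 2 and 3 hold for this run too.

Fix $x_{1:T}$. Let $S_t$ be the knowledge set in round $t$ of the auxiliary run, and put
$$w_{t,u}:=w(S_t,x_{t+u}),\qquad W:=\mathbb E\sum_{t\text{ free}}w_{t,0}.$$
Terms with $t+u>T$ are taken to be zero.

The cost of a quarantine depends on the widths of future contexts with respect to the present knowledge set. The next lemma compares these widths with $W$.

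**Lemma 4.** *For every $u\ge1$, we have $\mathbb E\sum_{t\text{ free}}w_{t,u}\le e^{u/(4\tau)}W$.*

*Proof.* Condition on the history before a free round $t\le T-u$. The contexts are fixed, so this history determines $w_{t,u}$. With conditional probability at least $(1-1/(8\tau))^u\ge e^{-u/(4\tau)}$, no test starts in rounds $t,\dots,t+u-1$. In that case round $t+u$ is free and $S_{t+u}=S_t$. Hence
$$\mathbb E\big[\mathbf 1\{t+u\text{ free}\}\,w_{t+u,0}\big]\ge e^{-u/(4\tau)}\,\mathbb E\big[\mathbf 1\{t\text{ free}\}\,w_{t,u}\big].$$
Now sum over $t$. ∎

Call a quarantine round *early* if it comes at most $8\tau\ln M$ rounds after its test and that test has a slow level.

**Lemma 5.** *The expected total charge of the quarantine rounds that are not early is at most $8W$.*

*Proof.* Consider a free round $t$ with $w=w_{t,0}>1/T$, level $i$ and $\beta=\beta_i$. Let $c_{t,u}$ be the charge that round $t+u$ would get if a test started at $t$. Set $c_{t,u}:=0$ if that round would be early or outside the quarantine. These numbers are determined before the random choice of round $t$. We claim that
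$$\pi_t\,c_{t,u}\le\tau^{-1}e^{-3u/(8\tau)}\,w_{t,u}.\tag{5}$$

We use two consequences of Definition 3:
$$u\le r\ \Rightarrow\ w\le\frac M\beta e^{-u/\tau},\qquad\quad\text{the good is withheld}\ \Rightarrow\ w<\frac{\lambda M}{\beta}e^{-u/(2\tau)}w_{t,u}.\tag{6}$$

*Slow level.* A nonzero $c_{t,u}$ equals $2w_{t,u}$ or $1$. In either case, (6) gives $w\,c_{t,u}\le4Me^{-u/(2\tau)}w_{t,u}$. The round is not early, so $M\le e^{u/(8\tau)}$. Since $\pi_t=w/(8\tau)$, inequality (5) follows.

*Fast level.* Here $\pi_t=w/\beta^2$. If the good is withheld, (3) and (6) give
$$\pi_tc_{t,u}\le\lambda M\beta^{-3}e^{-u/(2\tau)}w_{t,u}\le\beta^4e^{-u/(2\tau)}w_{t,u}.$$
If it is not withheld, we take the geometric mean of the bounds $w\le\beta^8$ and $w\le\beta^{-2}e^{-u/\tau}$. This gives $w\le\beta^3e^{-u/(2\tau)}$, so $\pi_tc_{t,u}\le2\beta e^{-u/(2\tau)}w_{t,u}$. Since $2\beta\le1/\tau$, inequality (5) holds in both cases.

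By (5) and Lemma 4, the expected charge in question is
$$\mathbb E\sum_{t\text{ free}}\sum_{u\ge1}\pi_tc_{t,u}\le\frac W\tau\sum_{u\ge1}e^{-u/(8\tau)}\le8W.\qquad∎$$

### 6.3. Main result

**Theorem 1.** *Let $\lambda\in[0,1]$. For every $\theta^*$, every context sequence and every $\lambda$-rational buyer, Algorithm 1 has the following guarantees.*

*(a) On every run, $\mathtt{Reg}\le O\big(d\tau\log^2(MT)\big)$. The same holds for the deterministic algorithm that starts in fallback mode.*

*(b) $\mathbb E[\mathtt{Reg}]\le O\big(d\tau\log M\cdot\log(MT)\big)$.*

*(c) If $\lambda\le M^{-8}$, then*
$$\mathbb E[\mathtt{Reg}]\le O\Big(d\log\log T+\frac{d\log T}{\log(1/\lambda)}+d\tau\log^2M\Big).$$

*Proof.* (a) Every test has $w>1/T$ and $\beta\ge1/T$, so a quarantine lasts at most $2\tau\ln(MT)$ rounds. The charges of random mode exceed $H$ by at most the charges of one free round and one quarantine. They are therefore $O(H)$.

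By Lemma 3 and (4), fallback mode makes $O(d\log(MT))$ tests. With their quarantines, they cause regret $O(H)$. Every other round of this mode has regret at most $2/T$. This proves (a).

(b), (c) Let $Z$ be the total charge of the auxiliary run. The real run has regret at most $Z$ before the switch and $O(H)$ after it. A switch occurs only if $Z>H$. Hence $\mathtt{Reg}\le O(Z)$, and it suffices to bound $\mathbb EZ$.

Let $N_i$ and $F_i$ be the numbers of tests and of failed tests of level $i$ in the auxiliary run. A free round of level $i$ with $w>1/T$ is a test with probability $\rho_iw$. Therefore
$$W\le1+\sum_i\mathbb E N_i/\rho_i .$$
Free rounds contribute at most $2W+\sum_i\mathbb EF_i$ to $\mathbb EZ$. Early rounds contribute at most $16\tau\ln M$ per test of a slow level. The remaining rounds contribute at most $8W$, by Lemma 5. Thus
$$\mathbb EZ\le10+\sum_i\mathbb E\Big[\frac{10N_i}{\rho_i}+F_i\Big]+16\tau\ln M\sum_{i\text{ slow}}\mathbb EN_i.\tag{7}$$

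At a slow level, Lemma 3 gives $F_i\le N_i\le4G_i$. Such a level contributes $O(\tau G_i\log M)$ to (7).

At a fast level, Lemma 3 gives $N_i/\rho_i\le2\beta_iG_i$ and $F_i\le2G_i/\ln(1/\beta_i)$. We have $8\ln(1/\beta_i)=\min\{\ln(1/\lambda),\,4\cdot2^i\ln M\}$. So such a level contributes
$$O\Big(\frac{G_i}{\log(1/\beta_i)}\Big)=O\Big(d+\frac{G_i}{\log(1/\lambda)}\Big).$$

In particular, every level contributes $O(\tau G_i\log M)$, and (4) gives (b). If $\lambda\le M^{-8}$, only level $0$ is slow, and (4) gives (c). ∎

## 7. Lower bounds

### 7.1. Randomized algorithms

We use one published result (Kleinberg & Leighton, 2003). Suppose a truthful buyer has a fixed valuation drawn uniformly from $[0,1]$. Then every randomized pricing algorithm has expected regret $\Omega(\log\log n)$ over $n$ rounds.

**Theorem 2.** *Let $d\ge2$, $T\ge M^4$ and $\lambda\in[0,1]$. The minimax regret is*
$$\Omega\Big(d\log\log T+\frac{d\log T}{\log(2/(\gamma\lambda))}\Big).$$

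The second term comes from the next lemma. Its buyer uses the base-$K$ digits of his parameter only as they become necessary. We show that each digit costs the seller a constant on average.

**Lemma 6.** *Let $d=2$, $\lambda>0$ and $K:=\lceil10^4/(\gamma^2\lambda)\rceil$. Let the contexts alternate between $e_1$ and $e_2$ for $n$ rounds, and let $\theta^*$ be uniform on $[1/2,1]^2$. For every algorithm there is a $\lambda$-rational buyer with*
$$\mathbb E[\mathtt{Reg}]\ge\frac{\ln n}{128\ln K}-1 .$$

*Proof.* **The buyer.** Consider the belief that the next two contexts are the true ones (within the $n$ rounds) and that all later contexts are $0$. Let $V_t(a;\theta)$ be the value $V_t(a)$ under this belief for a buyer with parameter $\theta$. It is $2$-Lipschitz in $\theta$ for the maximum norm.

The buyer keeps a square $C\ni\theta^*$, initially $[1/2,1]^2$. Let $\delta$ be its side and $c$ its center. Its *range* in round $t$ is the interval $\{\langle x_t,\theta\rangle:\theta\in C\}$. After seeing $p_t$, he declares round $t$ a *renewal* if $t=1$ or if one of the following holds:

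- (i) at least $1/(32\delta)$ rounds have passed since the previous renewal;
- (ii) $\max_aV_t(a;c)<3\delta/\lambda$.

At a renewal, he divides $C$ into $K^2$ equal squares and keeps the one that contains $\theta^*$. He repeats this until $p_t$ is outside the range, and then he decides truthfully. In any other round, he decides truthfully if $p_t$ is outside the range. If it is inside, he takes a decision $a$ that maximizes $V_t(a;c)$.

Only the last case can be untruthful. There the immediate loss is at most $\delta$, and (ii) fails, so
$$V_t(a;\theta^*)-(1-\lambda)V_t(1-a;\theta^*)\ge\lambda V_t(a;c)-2\delta\ge\delta.$$
Thus the buyer is $\lambda$-rational. He overpays by at most $\delta$ in a round. By (i), he overpays by at most $1/32$ in total from one renewal until the next.

**There are many renewals.** Let $\mathcal G_t$ consist of the public history up to and including the offer of round $t$, together with the squares held before that round. It determines whether $t$ is a renewal. Decisions depend on $\theta^*$ only through the squares. By induction, given $\mathcal G_t$, the parameter $\theta^*$ is uniform on the current square.

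Within a renewal, each division is followed by another with probability at most $2/K\le1/2$. So the divisions stop almost surely; on the remaining null event, let the buyer be truthful from then on. If $N$ is the number of renewals and $L$ is the total number of divisions, then $\mathbb EL\le2\,\mathbb EN$.

All squares have side at least $K^{-L}/2$. By (i), a renewal and the non-renewal rounds that follow it occupy at most $1+K^L/16\le K^L$ rounds. Also $N\le L\le K^L$. Hence $n\le K^{2L}$, and
$$\mathbb EN\ge\frac{\ln n}{4\ln K}.\tag{8}$$

**Renewals are costly.** Let $\sigma$ be a renewal and $\sigma'$ the next one. Call $\sigma$ *cheap* if $\sigma'$ exists, $\sigma'\le n-2$, and
$$\sum_{t=\sigma}^{\sigma'+2}(v_t-a_tp_t)_+<\frac12.\tag{9}$$
We show that $\Pr[\sigma\text{ is cheap}\mid\mathcal G_\sigma]\le1/2$.

From now on, let $C$ and $\delta$ refer to the square held just before the divisions of round $\sigma$. All later squares have side at most $\delta/K$. Let $q_\sigma,q_{\sigma+1},\dots$ be the prices that the algorithm would post, with the same random numbers, if every offer from round $\sigma$ on were accepted. Given $\mathcal G_\sigma$, the sequence $q$ is independent of $\theta^*$.

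A rejection has regret at least $1/2$. So if $\sigma$ is cheap, all offers in rounds $\sigma,\dots,\sigma'+2$ are accepted, and $p_t=q_t$ in these rounds. There are two cases.

*Case 1: $\sigma'$ satisfies (i).* Then $\sigma'-\sigma\ge K/(32\delta)\ge300/\delta$. Put $k:=\lceil100/\delta\rceil$. The first $2k$ rounds starting from $\sigma$ precede $\sigma'$, and $k$ of them have context $e_1$. By (9) and the bound on overpayment, $\sum|\theta_1^*-q_t|\le1$ over these $k$ rounds. For a given $q$, this confines $\theta_1^*$ to an interval of length $2/k\le\delta/50$. So the probability that $\sigma$ is cheap through this case is at most $0.02$.

*Case 2: $\sigma'$ satisfies (ii).* Let $\delta'\le\delta/K$ be the side of the square at the start of round $\sigma'$. Then $V_{\sigma'}(a;\theta^*)\le4\delta'/\lambda$ for both decisions. Put
$$Y:=\sum_{t=\sigma'+1}^{\sigma'+2}a_t(v_t-p_t)_+ .$$
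The buyer's actual behavior in these two rounds is one of the plans in the definition of $V_{\sigma'}$, and it overpays by at most $2\delta'$. Therefore
$$\gamma^2\,\mathbb E[Y\mid\mathcal G_{\sigma'},\theta^*]\le4\delta'/\lambda+2\delta'\le6\delta/(K\lambda).$$
Let $h:=\delta/100$. By Markov's inequality, this case occurs together with $Y>h$ with probability at most $0.06$.

Suppose now that $\sigma$ is cheap and $Y\le h$. For $t>\sigma$ and $j=1,2$, let $P_j(t)$ be the largest $q_s$ with $\sigma\le s\le t$ and $x_s=e_j$. The bound on overpayment gives $P_j(\sigma'+2)\le\theta_j^*+h$. The last two rounds include both contexts, so $Y\le h$ gives $P_j(\sigma'+2)\ge\theta_j^*-h$. Thus $\theta^*$ belongs to the set
$$E:=\{\theta\in C:\|\theta-P(t)\|_\infty\le h\text{ for some }t\},$$
which depends only on $C$ and $q$.

Both coordinates of $P(t)$ are nondecreasing in $t$. Hence two points of $E$ with the same sum $\theta_1+\theta_2$ differ by at most $2h$ in $\theta_1$. This sum ranges over an interval of length $2\delta$, so $E$ has area at most $4h\delta$. The probability that $\theta^*\in E$ is therefore at most $0.04$.

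Altogether, $\sigma$ is cheap with conditional probability at most $0.12\le1/2$.

**Summation.** All but at most three renewals have a successor $\sigma'\le n-2$. So in expectation at least $\mathbb EN/2-3$ of the intervals $[\sigma,\sigma'+2]$ violate (9). Each round lies in at most four such intervals, and the total overpayment is at most $N/32$. Hence
$$\mathbb E[\mathtt{Reg}]\ge\frac18\Big(\frac{\mathbb EN}2-3\Big)-\frac{\mathbb EN}{32}\ge\frac{\mathbb EN}{32}-1 .$$
Now apply (8). ∎

*Proof of Theorem 2.* Let $R$ be the minimax regret and $n:=\lfloor T/d\rfloor\ge\sqrt T$. We use consecutive blocks of $n$ rounds on disjoint groups of independently drawn coordinates. Leftover rounds have context $0$ and truthful decisions. Given the past, the seller plays some randomized algorithm within a block, and the coordinates of that block still have their prior distribution.

Take $d$ blocks with a truthful buyer. The bound of Kleinberg and Leighton gives $R=\Omega(d\log\log T)$, and in particular $R=\Omega(d)$. For $\lambda>0$, take instead $\lfloor d/2\rfloor$ blocks as in Lemma 6. This gives $R+d=\Omega(d\log T/\log K)$. The two bounds together prove the theorem. ∎

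**Corollary 1.** *For fixed $d\ge2$ and $\gamma\in(0,1)$, the minimax regret is $\Theta\big(\log\log T+\log T/\log(2/\lambda)\big)$ as $T\to\infty$, uniformly over $\lambda\in[0,1]$.*

*Proof.* Combine Theorem 2 with Theorem 1(c) if $\lambda\le M^{-8}$, and with Theorem 1(b) otherwise. ∎

### 7.2. Deterministic algorithms

To get a reliable answer on a finely measured feature, the seller must be ready to withhold other goods for a long time. If she is deterministic, the context sequence can bring those goods at exactly that moment.

**Theorem 3.** *Let $\lambda=1$, $d\ge3$, $\gamma\ge1/2$ and $T\ge M^4$. The minimax regret of deterministic algorithms is $\Theta(d\tau\log^2T)$. For any fixed $\gamma\in(0,1)$ and $d\ge3$, it is $\Theta(\log^2T)$.*

*Proof.* The upper bound is Theorem 1(a). For the lower bound, fix a deterministic algorithm. We build contexts and decisions by simulating it, and we choose $\theta^*$ at the end. Put
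$$B:=\Big\lfloor\frac{\ln T}{4\ln(1/\gamma)}\Big\rfloor,\qquad J:=\Big\lfloor\frac{\log_4T}{4}\Big\rfloor,\qquad\kappa:=\frac{\gamma^B}4 .$$

We first use three coordinates and run $J$ phases. At the start of a phase we have intervals
$$I_1=[l_1,l_1+\kappa\delta],\qquad I_2=[l_2,l_2+\delta],\qquad I_3=[l_3,l_3+\delta].$$
The invariant is that all past decisions satisfy (1) for every parameter in $I_1\times I_2\times I_3$. Initially $l_1=l_2=l_3=\delta=1/2$. Each phase replaces every interval by its lowest or its highest quarter.

A phase has at most $n:=\lceil B/(\kappa\delta)\rceil$ *steps*. In a step, the context is $e_1$, and the buyer accepts if and only if the price is at most $l_1+\kappa\delta/4$. For any $\theta_1\in I_1$, his immediate loss is at most $\kappa\delta$, and he overpays by at most $\kappa\delta/4$.

After a step, call $j\in\{2,3\}$ *blocked* if the following holds: were the next $B$ contexts all $e_j$ and all offers rejected, every one of the $B$ prices would be at least $l_j+\delta/2$.

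Suppose that $j$ is not blocked and that $\theta_j$ is in the highest quarter of $I_j$. A buyer who believes that these $B$ contexts are coming can wait for the first price below $l_j+\delta/2$ and accept it. This gives $V_t(a_t)\ge\gamma^B\delta/4=\kappa\delta$. So the decision of the step satisfies (1), and we say that $j$ *justifies* it.

The phase ends in one of two ways.

*Case 1: after some step, an index $j$ is blocked.* At the first such step, we present $e_j$ for $B$ rounds, and the buyer rejects all offers. Let $j'$ be the other index in $\{2,3\}$. We shrink the intervals as follows.

- We keep the lowest quarter of $I_j$. Then the $B$ rejections are truthful.
- We keep the highest quarter of $I_1$ if the last step was an acceptance, and the lowest quarter otherwise. Then the last step is truthful.
- We keep the highest quarter of $I_{j'}$. Then $j'$ justifies all earlier steps of the phase.

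For every remaining parameter, the regret of the phase is at least $B/2-(n-1)\kappa\delta/4\ge B/4$.

*Case 2: no index is blocked after any of the $n$ steps.* We keep the highest quarter of all three intervals, so every step is justified. Each step has regret at least $\kappa\delta/2$, and the regret of the phase is at least $B/2$.

A phase needs at most $n+B\le2B/(\kappa\delta)$ rounds, including those that occur only in the buyer's beliefs. Since $\gamma^{-B}\le T^{1/4}$ and $4^J\le T^{1/4}$, the $J$ phases need at most $6B\sqrt T$ rounds.

Repeat the construction on $\lfloor d/3\rfloor$ disjoint triples of coordinates. We have $B\le(\tau/4)\ln T\le\tau T^{1/4}$, so this takes at most $2d\tau T^{3/4}\le T$ rounds. Choose $\theta^*$ in the final intervals. Let the buyer be truthful in the remaining rounds and on all other histories. He is $1$-rational, and
$$\mathtt{Reg}\ge\lfloor d/3\rfloor\,JB/4 .$$
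For fixed $\gamma$ and $d$, this is $\Omega(\log^2T)$. For $\gamma\ge1/2$ we have $\ln(1/\gamma)\le2/\tau$, so it is $\Omega(d\tau\log^2T)$. ∎

## 8. Discussion

**Other models of the buyer:** For $\lambda=1$, the proofs of Propositions 1 and 2 bound the future surplus along every continuation. So Theorem 1(a,b) holds for any buyer who never gives up more now than he could gain in the best case. For example, he may believe that his purchases affect which goods arrive later.

**Adaptive contexts:** Theorem 1(a) holds even when the actual contexts react to the play. Parts (b) and (c) need a context sequence that does not depend on the seller's random choices. This is used in Lemmas 4 and 5.

**Knowledge of $\gamma$ and $\lambda$:** Upper bounds on both parameters are enough. Condition (1) becomes weaker as $\lambda$ grows. The proof of Theorem 1 uses $\gamma$ only through $1/(1-\gamma)\le\tau$.

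**What is not settled here:** For $d\ge2$, $\gamma\ge1/2$, $T\ge M^4$ and $\lambda\le M^{-8}$, our randomized bounds match up to absolute constants and the additive term $d\tau\log^2M$. For larger $\lambda$, they match in $T$ but not in $\tau$. Our deterministic lower bound covers only $\lambda=1$ and $d\ge3$. We have not studied running time.

## 9. Conclusion

We considered repeated contextual posted-price auctions with a buyer who looks ahead but may plan imperfectly, and we found the optimal growth of regret in $T$ at every accuracy of planning. The known $O(\log^2T)$ guarantee improves to expected regret $O(\log T)$ under a very weak rationality assumption. It improves further to $O(\log\log T)$ when the buyer's relative error is $T^{-\Omega(1/\log\log T)}$. Under the weakest assumption, no deterministic seller can do better than order $\log^2T$.
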